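# Linear contextual bandits with paid observations: the optimal logarithmic rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-of-both-worlds learning in linear contextual bandits with $K$ arms and dimension $d$, where observing an arm costs $c$. Known algorithms with $T^{2/3}$ adversarial regret pay, in stochastic environments with gap $\Delta$, either $\log^3T$ or a polynomial in the inverse of the smallest context probability. Baudry, Boyer and Rebeschini (2025) asked whether both losses can be avoided. We give an algorithm that avoids them. Its adversarial regret is $O((cKd\log K)^{1/3}T^{2/3}+\sqrt{dT\log K})$, and its stochastic regret is $O(\log T)$ with a bound that holds uniformly over context distributions. Its corruption term is sublinear and independent of the horizon. On each fixed instance, the coefficient of $\log T$ is $O(cKd\log(2d)/\Delta^2)$. We prove a matching lower bound for every algorithm with polynomially sublinear adversarial regret. In particular, the benchmark $cKd\log T/\Delta^2$ suggested in earlier work cannot be attained.

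## 1 Introduction

A contextual bandit learner repeatedly sees a context and picks an arm. In applications such as recommendation, the outcome often has to be requested, and requests have a price. Seldin et al. (2014) modeled this by charging $c$ per observed arm, and showed that the worst-case regret then grows as $T^{2/3}$. A stable environment should require far fewer observations. A Best-of-Both-Worlds (BoBW) algorithm must exploit this without being told whether the environment is stable.

Baudry, Boyer and Rebeschini (2025), henceforth BBR, gave two BoBW algorithms for linear contextual bandits with paid observations. The leading stochastic terms of `Agg–SPB` and `CE–SPB` are, respectively,
$$\frac{cKd\log K}{\mu_{\min}^2\Delta^2}\log T\qquad\text{and}\qquad\frac{cKd}{\Delta^2}\log^3T,$$
where $\mu_{\min}\le1/d$ is the smallest context probability. Their lower bound is $cKd\log T/\Delta^2$. The main problem they leave open is to obtain a single $\log T$ without paying for $\mu_{\min}$.

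**Outline and contributions.** We solve this problem and determine the optimal coefficient of $\log T$.

Our algorithm, *Trust-and-Verify* (`TAV`), plays an estimated policy for as long as inexpensive tests support it. Theorem 4.1 improves the adversarial, stochastic and corruption guarantees of both earlier algorithms. Like `CE–SPB`, it assumes a known horizon.

Theorem 4.2 raises the lower bound by a factor $\log d$. Together, the two theorems show that the best worst-case coefficient of $\log T$ for a BoBW algorithm is
$$\Theta\!\left(\frac{cKd\log(2d)}{\Delta^2}\right).$$

Section 2 defines the problem, Section 3 describes the algorithm, Section 4 states the guarantees, and Section 5 compares them with earlier ones. Complete proofs are in the appendices.

### 1.1 Detailed literature review

**Linear contextual bandits.** Neu and Olkhovskaya (2020) introduced the model with i.i.d. contexts and adversarial parameters. Our fallback learner combines their estimator with label-efficient exponential weights (Cesa-Bianchi et al., 2005). Kuroki et al. (2024) and Kato and Ito (2025) proved BoBW bounds under ordinary bandit feedback.

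**Bandits with paid observations.** Without contexts, Tsuchiya and Ito (2024) obtained $T^{2/3}$ and $\log T$ regret simultaneously. To our knowledge, the bounds of BBR are the best known with contexts.

**Best-of-Both-Worlds.** Much recent work uses self-bounding arguments (Zimmert and Seldin, 2021; Dann et al., 2023). We follow the testing approach of Bubeck and Slivkins (2012). The closest work in technique is that of Auer and Chiang (2016). From them we take the idea that tests with a constant miss rate suffice, because negative regret from earlier phases pays for the misses. Our lower bound also adapts their adversary, which changes the losses in a poorly explored phase. Inverse moments of cumulative loss estimates, which we use to analyze our tests, also appear in Zhao and Tan (2026).

**Other tools.** Our tests combine volumetric spanners (Hazan et al., 2014; Bhaskara et al., 2023) with precision sampling (Andoni et al., 2011). Our sampling design combines ideas from optimal design (Kiefer and Wolfowitz, 1960) and robust scatter estimation (Maronna, 1976). Launching subroutines at random times is familiar from non-stationary bandits (Auer et al., 2019; Wei and Luo, 2021).

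## 2 Problem Definition

**Interaction protocol.** The parameters $T$, $K\ge2$ and $c\ge0$ are known. Contexts $X_t$ are i.i.d. from a known distribution $\mathcal D$, whose support $\mathcal X$ is finite and spans $\mathbb R^d$. Let $\mu_{\min}=\min_{x\in\mathcal X}\mathcal D(x)$. After seeing $X_t$, the learner plays $A_t\in[K]$, selects $O_t\subseteq[K]$, and observes $Y_t(a)$ for $a\in O_t$.

**Linear losses and environment regimes.** The mean losses $\ell_t(x,a)=\langle x,\theta_{t,a}\rangle\in[-1,1]$ are fixed in advance. Given the past and $X_t$, the feedback $Y_t(a)\in[-1,1]$ has mean $\ell_t(X_t,a)$, and $Y_t$ is independent of the learner's fresh coins. This independence is the usual form of the no-selection-bias condition of BBR.

The *adversarial* regime imposes nothing more. In the *corrupted stochastic* regime, there is a linear loss $\ell(x,a)\in[-1,1]$ with a unique optimal arm $a^\star(x)$ at every context. We set
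$$\Delta=1\wedge\min_{x,\,a\ne a^\star(x)}\big(\ell(x,a)-\ell(x,a^\star(x))\big),\qquad \gamma_t=\max_{x,a}|\ell_t(x,a)-\ell(x,a)|,\qquad C=\sum_{t\le T}\gamma_t .$$
The *stochastic* regime is the case $C=0$. Our $C$ is at most half the corruption budget $C_{\rm corr}$ of BBR.

**Regret.** With $\pi_T^\star(x)\in\arg\min_a\sum_t\ell_t(x,a)$,
$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi_T^\star(X_t))+c|O_t|\big).$$

**Notation.** The symbols $\lesssim$ and $\asymp$ hide universal constants, $\mathbb E_X$ averages over a fresh $X\sim\mathcal D$, and $\log_+y=\max\{1,\log y\}$. Let
$$\rho(n)=(cKd\log K)^{1/3}n^{2/3}+\sqrt{dn\log K}.$$
For a gap guess $\varepsilon\in(0,1]$, define
$$\kappa=cK+\varepsilon,\qquad \nu=d/\varepsilon^2,\qquad \Lambda=\log(2Kd+1/\kappa),\qquad L=\log_+(T\varepsilon^3),$$
$$\Omega=\log K\cdot\min\{L,\log(1/\mu_{\min})\}+\min\{\log^2(KT),d\Lambda^2\},\qquad \Phi(\varepsilon)=cK\nu\log(2d)L+\kappa\nu\,\Omega .$$

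## 3 Algorithms

Several subroutines request observations, each with its own coins, and $O_t$ is the union of their requests. Within a subroutine, $\xi_t$ indicates that it made a request in round $t$.

### 3.1 Shared building blocks

**Fallback learner.** $\mathrm{Hedge}(U,N)$ runs for at most $N$ rounds and acts only when $X_t\in U$. Let $y=N\mathcal D(U)$ and $\Sigma_U=\mathbb E_X[\mathbf 1_UXX^\top]$. When it acts, it requests all arms with probability $p=\min\{1,(d\log K/(c^2K^2y))^{1/3}\}$. At each $x\in U$, it plays exponential weights with learning rate $\sqrt{2p\mathcal D(U)\log K/(Nd)}$ on the estimates $\xi_t\,x^\top\Sigma_U^{+}X_tY_t(a)/p$.

**Surveys.** For each $\eta\in(0,1]$, Lemma D.1 provides a *covered set* $S\subseteq\mathcal X$, probabilities $\omega:\mathcal X\to[0,1]$, and a kernel $\varphi(x,y)$ that is linear in $x$. They satisfy $\mathbb E_X\omega\le\eta$, $\mathcal D(S^c)\le\eta$ and, for $x\in S$,
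$$\mathbb E_X[\omega(X)\varphi(x,X)X]=\eta x,\qquad \mathbb E_X[\omega(X)\varphi(x,X)^2]\le2d\eta,\qquad|\varphi(x,\cdot)|\le2d.\tag{1}$$

A *survey of strength* $s\ge1$ on a block of $N$ rounds has size $n=8\nu s\le N$ and uses $\eta=n/N$. It requests all arms with probability $\omega(X_t)$, so its expected cost is at most $cKn$. Numbering rounds within the block, it forms on $S$ the estimate
$$\hat f^{\,t}(x,a)=\frac1n\sum_{j\le t}\xi_j\varphi(x,X_j)Y_j(a)\qquad\text{of}\qquad f^t(x,a)=\frac1N\sum_{j\le t}\ell_j(x,a).$$
We write $\hat f=\hat f^N$ and $f=f^N$. An estimate *separates* $x$ if its best arm at $x$ beats every other arm by at least $100\varepsilon$.

**Probes.** Let $m=2d$. For each $S\subseteq\mathcal X$ and $\eta\in(0,1]$, Lemma D.2 provides functions $g_1,\dots,g_m$ that vanish outside $S$, with $|g_j|\le1/\eta$ and $\mathbb E_X|g_j|\le1$. For every linear $w$ and every $U\subseteq S$,
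$$\mathbb E_X[\mathbf 1_U|w|]\le(\mathcal D(U)+\eta)\Big(\sum_{j=1}^m\big(\mathbb E_X[g_jw]\big)^2\Big)^{1/2}.\tag{2}$$

### 3.2 Attempts

$\mathrm{Attempt}(\varepsilon,h)$ tries to exploit a gap of order $\varepsilon$. It runs until one of the rules (S1)–(S5) below stops it. For $h\ge N_0$, set
$$N_0=\lceil200\kappa\nu\log K/\varepsilon\rceil,\qquad N_i=2^iN_0,\qquad I=\lceil1000\sqrt d\,\Lambda+2\log_2(h/N_0)\rceil .$$

**Blocks and stages.** Block $i\ge0$ has $N_i$ rounds. The blocks $0,1,\dots,I$ are *checkpoints*. After a checkpoint $r\ge I$, the next one is $r+\lfloor r/10\rfloor$. We write $r^-$ and $r^+$ for the checkpoints before and after $r$. *Stage* $r$ consists of the blocks $r+1,\dots,r^+$. It is *short* if $r<I$ and *long* otherwise.

Checkpoint $r$ runs a survey of strength
$$s_r=\log(4K)+3r+9+8d\log(4Kdr^2)\,\mathbf 1\{r\ge I\}.$$
We index survey quantities by their block, as in $S_i,n_i,\hat f_i$. Let $\bar S_r=S_r\cap S_{r^+}$, and call stage $r$ *incomplete* if $\bar S_r\ne\mathcal X$. In an incomplete stage, each block that is not a checkpoint runs a survey of strength $\log(16K)$. All these sets and sizes are deterministic. Define
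$$\mathcal N=\sum_{r\text{ incomplete},\ N_r\le T}\ \sum_{j=r}^{r^+}n_j .$$

**Playing.** Block 0 plays $\mathrm{Hedge}(\mathcal X,N_0)$. Block $i$ of stage $r$ distinguishes three kinds of context.

- *Trusted contexts.* Let $\hat\pi_r$ be greedy for $\hat f_r$. The set $G_r$ consists of those $x\in\bar S_r$ that $\hat f_r$ separates and that satisfy $\hat\pi_r(x)=\hat\pi_{r^-}(x)$ if $x\in G_{r^-}$. The last condition is void for $r=0$. On $G_r$, play $\hat\pi_r$.
- *Settled contexts.* For $x\notin\bar S_r$, let $k_i(x)$ be the largest $k\le i-r-1$ such that $x\in S_{i-1}\cap\dots\cap S_{i-k}$. If $k=k_i(x)\ge1$ and the average of $\hat f_{i-1},\dots,\hat f_{i-k}$ separates $x$, then $x$ is settled, and we play the best arm of that average. Let $Q_i$ be the set of unsettled contexts outside $\bar S_r$.
- *Remaining contexts.* Play a fresh copy of $\mathrm{Hedge}((\bar S_r\setminus G_r)\cup Q_i,N_i)$.

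Two rules limit the use of the fallback learner.

- **(S1)** Stop before stage $r$ if $\mathcal D(\bar S_r\setminus G_r)>4^{-r}$.
- **(S2)** Stop before block $i$ if $\sum_{j=1}^iN_j\mathcal D(Q_j)>40\mathcal N$.

**Verification in short stages.** The only block of the stage is the checkpoint $i=r+1$. After its $t$-th round, let $W_t(x)=\max_a|\hat f_i^{\,t}(x,a)-(t/N_i)\hat f_r(x,a)|$.

- **(S3)** Stop as soon as $\mathbb E_X[\mathbf 1_{G_r}(W_t-6\varepsilon)_+]>\varepsilon2^{-r}$.

**Verification in long stages.** Take the probes for $\bar S_r$ and $\eta=2^{-0.9r}$, and let $\beta=2^{-r/10}$. At the start of each block $i$, draw fresh independent uniforms $\zeta_1,\dots,\zeta_m$ on $[0,1]$, and set the tolerances
$$u_j=\varepsilon\sqrt{\max\{\zeta_j,1/m\}}.$$
For every arm $a$, probe $j$ and sign $\sigma\in\{\pm1\}$, start a *tracker* at $Z_0=u_jN_i$. In round $t$ of the block, it requests arm $a$ with probability $p_t|g_j(X_t)|$ and updates as follows:
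$$p_t=\frac4{u_j\min\{Z_{t-1},u_jN_i\}},\qquad \hat v_t=\frac{\xi_t\operatorname{sign}(g_j(X_t))Y_t(a)}{p_t}-\mathbb E_X[g_j(X)\hat f_r(X,a)],$$
$$Z_t=Z_{t-1}+2u_j-\sigma\hat v_t .$$

- **(S4)** Stop as soon as some tracker has $Z_t<\beta u_jN_i$.
- **(S5)** Stop before a round that would bring the sum of all rates $p_t$ used in this attempt above $2000K\nu\log(2d)L$.

Until (S4) applies, $p_t\le8\nu/(\beta N_i)\le\eta$, so the request probabilities are at most one.

### 3.3 Trust-and-Verify (`TAV`)

Let $\mathcal E_h$ be the set of $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $N_0(\varepsilon)\le h$ and $\Phi(\varepsilon)\le\rho(h)$. For $h=1,2,\dots$, until the horizon is reached, do the following.

1. Launch at most one attempt, choosing $\mathrm{Attempt}(\varepsilon,h)$ with probability $8/h$ for each $\varepsilon\in\mathcal E_h$. Run it until it stops.
2. Play one round of a background learner. This learner runs $\mathrm{Hedge}(\mathcal X,2^j)$ for $j=0,1,\dots$ in succession on its own rounds.

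Step 1 is well defined because $N_0\ge138/\varepsilon^2$ implies $|\mathcal E_h|\le h/8$.

## 4 Regret Analysis

### 4.1 BoBW regret guarantees of `TAV`

**Theorem 4.1 (Main guarantee).** *For every $\mathcal D$, $c\ge0$, $K\ge2$ and $T\ge1$, `TAV` satisfies the following bounds.*

*(i) In the adversarial regime,*
$$R_T\lesssim(cKd\log K)^{1/3}T^{2/3}+\sqrt{dT\log K}.$$

*(ii) In the corrupted stochastic regime, with $\Omega$ evaluated at $\varepsilon=\Delta$,*
$$R_T\lesssim\frac{cKd\log(2d)}{\Delta^2}\log_+(T\Delta^3)+\Big(\frac{cKd}{\Delta^2}+\frac d\Delta\Big)\Omega+\Big(\frac{C^2cKd\log K}{\Delta^2}\Big)^{1/3}+\sqrt{\frac{Cd\log K}\Delta}.$$

Two consequences for $C=0$ are worth stating. First, uniformly over context distributions,
$$R_T\lesssim\Big(\frac{cKd}{\Delta^2}+\frac d\Delta\Big)\Big(\log(Kd)\log_+(T\Delta^3)+\min\{\log^2(KT),d\Lambda^2\}\Big).\tag{3}$$
This bound is $O(\log T)$ and contains no feature of $\mathcal D$ other than $d$, which answers the question of BBR. Second, $\Omega$ stays bounded on a fixed instance, so
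$$\limsup_{T\to\infty}\frac{R_T}{\log T}\lesssim\frac{cKd\log(2d)}{\Delta^2}.\tag{4}$$

*Proof sketch.* A survey that is reliable on almost all contexts needs a confidence level that grows with time. Running one in every block would cost $\log^2T$. We therefore run such surveys only at checkpoints, which eventually thin out geometrically.

Between checkpoints, the trackers use $O(K\nu\log(2d))$ observations per block. They may miss a change, but the expected undetected drift in block $i$ is $O(\varepsilon N_i)$. The margin earned in the previous block pays for this drift. Each attempt is therefore safe against any adversary.

In a corrupted stochastic environment, most launch times are followed by little corruption on average. An attempt with $\varepsilon\asymp\Delta$ launched at such a time runs to the horizon with probability at least $1/2$. Appendix B gives the full proof.

### 4.2 A matching lower bound

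**Theorem 4.2.** *For every $d\ge1$, there is a context distribution in $\mathbb R^d$ with the following property. For all $K\ge2$, $c>0$ and $\Delta\in(0,1/8]$, there is a stochastic instance with gap $\Delta$ on which every algorithm with worst-case adversarial regret $O(T^\alpha)$, $\alpha\in(0,1)$, satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\gtrsim(1-\alpha)\frac{cKd\log(2d)}{\Delta^2}.$$
*The algorithm may depend on $T$ and on all the other parameters.*

*Proof sketch.* In each of $\Theta((1-\alpha)\log T)$ doubling periods, the learner must be able to detect, with constant probability, that an arm has become optimal at a single context. We construct contexts from segments of lines in $\mathbb F_q^3$, with $\Theta(\log d)$ different lengths. Detecting changes of one length takes of order $d/\Delta^2$ observations, and this effort cannot be shared between lengths. Appendix C gives the full proof.

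## 5 Discussion and perspectives

### 5.1 Comparison of the guarantees

The table lists leading terms. Here $B_\star=\max_{x,y\in\mathcal X}|x^\top(\mathbb E_XXX^\top)^{-1}y|$, which is at least $d$ and can be arbitrarily large.

| | `Agg–SPB` | `CE–SPB` | `TAV` |
|---|---|---|---|
| Adversarial, $T^{2/3}$ term | $(cKd\log K)^{1/3}$ | $(cKd\log T\log^2K)^{1/3}$ | $(cKd\log K)^{1/3}$ |
| Adversarial, $\sqrt T$ term | $\sqrt{(d+cKB_\star)\log K}$ | $\sqrt{K(d+cB_\star)\log K\log T}$ | $\sqrt{d\log K}$ |
| Stochastic, large $T$ | $\frac{cKd\log K}{\mu_{\min}^2\Delta^2}\log T$ | $\frac{cKd}{\Delta^2}\log^3T$ | $\frac{cKd\log(2d)}{\Delta^2}\log T$ |
| Corruption | $\big(\frac{C^2cKd\log K\log T}{\mu_{\min}^2\Delta^2}\big)^{1/3}$ | $C$ | $\rho(C/\Delta)$ |

The improvement also holds at finite horizons. Suppose $\max\{K,d\}\le T\Delta^3$. Then $\Omega\lesssim\log^2T$ and $\rho(C/\Delta)\lesssim C+\Phi(\Delta)$. So Theorem 4.1(ii) is never worse than the bound of `CE–SPB`, up to a constant, and it saves at least one logarithm in the observation term when $d$ is fixed. Since $\mu_{\min}\le1/d$, the stochastic bound of `Agg–SPB` is at least of order $(cKd^3+d^2)L\log K/\Delta^2$, which also dominates (3).

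### 5.2 Perspectives

Theorem 4.2 shows that (4) is optimal in all of $c$, $K$, $d$ and $\Delta$. We do not know whether the factor $\log(Kd)$ in the uniform bound (3) can be reduced to $\log(2d)$, or whether its additive term can be removed. The adversarial bound remains a factor $(\log K)^{1/3}$ above the lower bound of BBR.

Our algorithm uses exact knowledge of $\mathcal D$, as do both earlier ones. It also uses the horizon, which `Agg–SPB` does not. We have not optimized constants or running time.

## A Analysis of the building blocks

All statements in this appendix hold conditionally on the history at the start of the subroutine.

### A.1 The fallback learner

**Lemma A.1.** *Suppose that each round given to $\mathrm{Hedge}(U,N)$ is selected before its context is seen. Against any fixed policy, its expected regret on $U$, including its observation cost, is at most $3\rho(N\mathcal D(U))$.*

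*Proof.* Each $x\in U$ lies in the range of $\Sigma_U$, so the estimates $\hat\ell_t(x,a)$ are conditionally unbiased. Their conditional second moments satisfy
$$\mathbb E\|\hat\ell_t(x,\cdot)\|_\infty^2\le x^\top\Sigma_U^+x/p,\qquad\text{and}\qquad\mathbb E_X[\mathbf 1_UX^\top\Sigma_U^+X]\le d.$$
Exponential weights with rate $\lambda$ has pathwise regret at most $\lambda^{-1}\log K+\frac\lambda2\sum_t\|\hat\ell_t(x,\cdot)\|_\infty^2$ at each $x$. Since the rounds and the policies are predictable, we may average this inequality over an independent context in $U$. The expected regret is thus at most
$$\frac{\mathcal D(U)\log K}\lambda+\frac{\lambda Nd}{2p}=\sqrt{2dy\log K/p}\le\sqrt2\,\rho(y).$$
The expected cost is at most $cKpy\le\rho(y)$. ∎

### A.2 Surveys

**Lemma A.2.** *Consider a survey of strength $s$.*

*(a) For $x\in S$, let $e(x)=\max_{a,t}|\hat f^{\,t}(x,a)-f^t(x,a)|$. Then*
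$$\varepsilon\,\mathbb P(e(x)>\varepsilon)\le\mathbb E\big[e(x)\mathbf 1\{e(x)>\varepsilon\}\big]\le4K\varepsilon e^{-s}.$$

*(b) Suppose $k$ surveys of strength $s$ on disjoint blocks cover $x$. The largest error over arms of the average of their final estimates satisfies (a) with $ks$ in place of $s$.*

*(c) If $g$ vanishes outside $S$, $\mathbb E_X|g|\le1$ and $0<y\le\varepsilon$, then for each arm $a$,*
$$\mathbb P\big(|\mathbb E_X[g(X)(\hat f-f)(X,a)]|>y\big)\le2e^{-sy^2/\varepsilon^2}.$$

*Proof.* By (1), the increment $D_j=\xi_j\varphi(x,X_j)Y_j(a)/n$ has conditional mean $\ell_j(x,a)/N$ and conditional second moment at most $2d/(nN)$. Also $|D_j|\le2d/n$.

We use $e^z\le1+z+z^2$ for $|z|\le1$. For $|\lambda|\le n/(2d)$, it shows that
$$\exp\Big(\lambda(\hat f^{\,t}-f^t)(x,a)-\frac{2d\lambda^2t}{nN}\Big)$$
is a supermartingale. Take $\lambda=\pm2s/\varepsilon$, so that $2d\lambda^2/n=s$. The maximal inequality gives $\mathbb P(e(x)>y)\le2Ke^{-sy/\varepsilon}$ for $y\ge\varepsilon$, and integrating proves (a).

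For (b), multiply the $k$ supermartingales. For (c), the kernel $\mathbb E_X[g(X)\varphi(X,\cdot)]$ satisfies the same second-moment and size bounds, by Jensen's inequality. Take $\lambda=\pm2sy/\varepsilon^2$. ∎

### A.3 Trackers

Fix a block of length $N$ in a long stage $r$. Let $\tau$ be the number of its rounds completed without triggering (S4). Define
$$v_{t,a,j}=\mathbb E_X[g_j(X)(\ell_t-\hat f_r)(X,a)],\qquad V_{t,a}=\Big(\sum_{t'\le t}v_{t',a,j}\Big)_{j\le m}\in\mathbb R^m .$$
These quantities are determined before the tolerances are drawn.

**Lemma A.3.** *(a) In every environment, $\mathbb E\max_a\|V_{\tau,a}\|_2\le24\varepsilon N$.*

*(b) Suppose that $|v_{t,a,j}|\le\gamma_t+\varepsilon/\sqrt m$ for all $t,a,j$, and that $C\le\beta\varepsilon N/\sqrt m$. Then each tracker triggers (S4) with probability at most $2\beta$. The expected sum of all rates in the block is at most $120K\nu\log(2d)$.*

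*Proof.* Condition on the tolerances and fix a tracker with tolerance $u$. The noise $D_t=\hat v_t-v_t$ is a martingale difference. It has conditional variance at most $1/p_t$, and $|D_t|\le2/p_t$.

(a) Fix $t$ and $a$, and write $V=V_{t,a}$. Consider the tracker of probe $j$ whose sign is that of $V_j$. If $\tau\ge t$, then $Z_t>0$, so $\sigma\sum_{t'\le t}\hat v_{t'}<3u_jN$. When $|V_j|\ge6u_jN$, this forces $|\sum_{t'\le t}D_{t'}|\ge|V_j|/2$. The stopped noise sum has variance at most $u_j^2N^2/4$. By Chebyshev's inequality, whatever the size of $V_j$,
$$\mathbb P(\tau\ge t\mid\zeta)\le36N^2\min_j\frac{u_j^2}{V_j^2}.$$

The indices $J=\{j:V_j^2\ge\|V\|_2^2/(2m)\}$ carry at least half of $\|V\|_2^2$. Hence $\mathbb P(\min_{j\in J}\zeta_j/V_j^2>y)\le e^{-y\|V\|_2^2/2}$, and
$$\mathbb E\min_j\frac{u_j^2}{V_j^2}\le\varepsilon^2\Big(\mathbb E\min_{j\in J}\frac{\zeta_j}{V_j^2}+\frac2{\|V\|_2^2}\Big)\le\frac{4\varepsilon^2}{\|V\|_2^2}.$$
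Apply this at the first $t$ for which some arm has $\|V_{t,a}\|_2>y$. We get $\mathbb P(\max_a\|V_{\tau,a}\|_2>y)\le(12\varepsilon N/y)^2$. Integrating over $y$ proves (a).

(b) Let $\tilde Z_t=Z_t+\sum_{t'\le t}\gamma_{t'}$, where the sum is taken within the block. Put $z=\tilde Z_{t-1}$ and $y=z+u$. While the tracker runs, $\tilde Z_t\ge y-\sigma D_t$. Moreover $|D_t|\le z/2$, and the conditional variance of $D_t$ is at most $uz/4$.

For $|w|\le y/2$ we have $(y+w)^{-1}\le y^{-1}-wy^{-2}+2w^2y^{-3}$. Therefore
$$\mathbb E[1/\tilde Z_t\mid\text{past}]\le\frac1y+\frac{uz}{2y^3}\le\frac1z .$$
So the stopped process $1/\tilde Z_t$ is a positive supermartingale starting at $1/(uN)$. If the tracker triggers (S4), then $\tilde Z_t<2\beta uN$. This has probability at most $2\beta$.

While the tracker runs, $\tilde Z_t\le2Z_t$. Its expected rate in each round is therefore at most $\frac4u(\frac2{uN}+\frac1{uN})=12/(u^2N)$. Finally, $\mathbb E u_j^{-2}=(1+\log m)/\varepsilon^2$ and there are $2Km$ trackers. The total is at most $48K\nu(1+\log(2d))\le120K\nu\log(2d)$. ∎

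## B Analysis of `TAV`

### B.1 Parameters

The function $\rho$ is subadditive, $\rho(y)/\sqrt y$ is nondecreasing, and $\rho(2y)\le2^{2/3}\rho(y)$. The AM–GM inequality and direct substitution give
$$\rho(y)\lesssim\kappa y+\varepsilon\nu\log K,\qquad\rho(N_0)\asymp\varepsilon N_0\asymp\kappa\nu\log K\lesssim\Phi(\varepsilon).\tag{5}$$
We also have $\Phi(2^j\varepsilon)\le(1+3j)2^{-j}\Phi(\varepsilon)$ and $\Phi(\varepsilon/2)\lesssim\Phi(\varepsilon)$.

For $r\ge I$, the choice of $I$ ensures
$$r\ge1000,\qquad2^{r/100}\ge\max\{r,2Kd,1/\kappa\},\qquad2^{r/2}\ge h/N_0.\tag{6}$$
Since $N_0\ge200\nu\log K$, every survey satisfies $n_i\le N_i$. At each checkpoint,
$$r^+\le1.1r+1,\qquad n_r\lesssim2^{r/10}\nu\log K,\qquad\mathcal D(\bar S_r^c)\le\frac{n_r}{N_r}+\frac{n_{r^+}}{N_{r^+}}\lesssim2^{-0.9r}.\tag{7}$$
Write $\delta_r=4Ke^{-s_r}\le e^{-3r-9}$.

By (6), $N_I\ge138/\varepsilon^3$. Block $i$ can start only if $N_{i-1}\le T$, so at most $1.5L$ blocks of long stages start before the horizon.

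In Sections B.2–B.4, we fix one attempt and condition on the history at its launch. For the analysis, we continue its surveys after it stops. We also extend the environment beyond $T$, without corruption. Thus $\hat f_i$, $e_i$, $G_r$ and $Q_i$ are always defined.

### B.2 Observation cost and fallback regret

**Lemma B.1.** *In every environment and against any fixed policy, the expected observation cost of the attempt plus the expected regret of its Hedge copies is*
$$\lesssim\Phi(\varepsilon)+\kappa\nu\log^2(h/N_0).$$
*The same bound holds for $\kappa\mathcal N$.*

*Proof.* We first count the surveys in block 0 and in the stages with $N_r\le T$. Let $\Gamma=\min\{I^2,\log^2(KT)\}$ and $J=\min\{L,\log(1/\mu_{\min})\}$.

The checkpoints below $I$ have total strength $O(\Gamma)$. If a checkpoint $r'\ge I$ is involved, then $I\lesssim\log T$, so $I^2\lesssim\Gamma$. The checkpoints in $[I,r']$ grow geometrically, so their total strength is
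$$\lesssim r'+d\log r'\,\log(Kdr')\lesssim r'+d\Lambda^2\lesssim r'+I^2 .$$
Here we used $d\log^2r'\lesssim r'+d\log^2(2d)$.

All the blocks considered have index $O(I+L)$. In an incomplete stage, (7) gives $\mu_{\min}\lesssim2^{-0.9r}$, so its blocks have index $O(I+J)$. It follows that
$$\mathcal N\lesssim\nu(\Gamma+J\log K)\lesssim\nu\big(\Omega+\log^2(h/N_0)\big).$$
The total size of all surveys obeys the same bound plus $O(\nu L)$. Multiplying by $cK$ bounds their cost. By (S5), the trackers cost $O(cK\nu\log(2d)L)$ in expectation.

Block 0 has Hedge regret at most $3\rho(N_0)$. By Lemma A.1 and (S1), block $i$ of stage $r$ contributes at most $3\rho(N_i4^{-r})+3\rho(N_i\mathcal D(Q_i))$. The first terms sum to $O(\rho(N_0))$, because $N_i4^{-r}\le2^{1-0.9r}N_0$. A block with $Q_i\ne\emptyset$ contributes at least $\nu\log K$ to $\mathcal N$. Hence (5) and (S2) bound the sum of the second terms by $O(\kappa\mathcal N)$. ∎

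### B.3 Regret on trusted and settled contexts

**Lemma B.2.** *Fix any environment, any policy $\pi$ and any $M>0$. The expected regret against $\pi$ on trusted and settled contexts, over the stages with $N_r\le M$, is $\lesssim\rho(N_0)(M/N_0)^{1/3}$.*

*Proof.* Assume $M\ge N_0$, as otherwise there is no such stage. Settled contexts occur only in long stages. By (6), (7) and $\nu\log K\le\varepsilon N_0/\kappa$, their regret in stage $r$ is at most
$$4N_{r^+}\mathcal D(\bar S_r^c)\lesssim2^{r/10}n_r+n_{r^+}\lesssim2^{0.3r}\varepsilon N_0 .$$

Now consider trusted contexts in block $i$ of stage $r$. Let
$$B_r=\{x\in G_r:\hat\pi_r(x)\ne\pi(x)\},\qquad b_i=\mathcal D(B_r).$$
Whether the attempt runs in a round is decided before that round's context is drawn. We may therefore replace each instantaneous regret by its average over $X$.

A round that triggers (S3) or (S4) contributes at most 2, and there is at most one such round in the attempt. Let $\tau$ count the other rounds played in block $i$, and put $w_a=\sum_{t\le\tau}(\ell_t-\hat f_r)(\cdot,a)$. By separation, these rounds contribute at most
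$$-100\varepsilon\tau b_i+E_i,\qquad E_i=\mathbb E_X\big[\mathbf 1_{B_r}\big(|w_{\hat\pi_r(X)}(X)|+|w_{\pi(X)}(X)|\big)\big].$$

We claim that, conditionally on the start of block $i$,
$$\mathbb E E_i\le48\varepsilon N_ib_i+O(\varepsilon N_i2^{-0.8r}).\tag{8}$$

In a long stage, each $w_a$ is linear on $\bar S_r$. Partition $B_r$ once by the value of $\hat\pi_r$ and once by the value of $\pi$, and apply (2) to each part. This gives
$$E_i\le2(b_i+K2^{-0.9r})\max_a\|V_{\tau,a}\|_2 .$$
Lemma A.3(a) and (6) then give (8).

In a short stage, we have on $G_r$
$$\max_a|w_a|/N_i\le W_\tau+e_i\le7\varepsilon+(W_\tau-6\varepsilon)_++e_i\mathbf 1\{e_i>\varepsilon\}.$$
Rule (S3) and Lemma A.2(a) give $\mathbb EE_i\le2\varepsilon N_i(7b_i+2^{-r}+\delta_i)$, which implies (8).

It remains to sum over blocks. Let $\chi_i$ indicate that block $i$ starts. If $\chi_{i+1}=1$, then $\tau=N_i$ in block $i$. Since $48N_{i+1}\le100N_i$, the main terms telescope:
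$$\sum_{i=1}^{i^*}\big(48\varepsilon N_i\chi_ib_i-100\varepsilon N_i\chi_{i+1}b_i\big)\le48\varepsilon N_1+96\varepsilon\sum_{i<i^*}N_i\chi_{i+1}(b_{i+1}-b_i)_+ .$$
The value $b_i$ changes only between stages. The definition of $G_{r^+}$ gives $B_{r^+}\subseteq B_r\cup G_r^c$. If stage $r$ has started, then $\mathcal D(G_r^c)\lesssim2^{-0.9r}$ by (S1) and (7).

Each stage $r$ therefore adds $O(2^{0.3r}\varepsilon N_0)$, including the error terms in (8). Summing over $2^r\le M/N_0$ and using (5) finishes the proof. ∎

The next bound shows that inexpensive surveys suffice for the contexts that a checkpoint does not cover.

**Lemma B.3.** *Summing over the stages $r$ with $N_r\le T$ and over their blocks $i$,*
$$\sum_{r,i}N_i\,\mathbb E_X\big[\mathbf 1\{X\notin\bar S_r\}4^{-k_i(X)}\big]\le4\mathcal N .$$

*Proof.* Only incomplete stages contribute. If $k_i(x)=k<i-r-1$, then $x\notin S_{i-k-1}$. Such contexts contribute at most $4^{-k}2^{k+1}n_{i-k-1}$. By (7), the contexts with $k_i(x)=k=i-r-1$ contribute at most $4^{-k}(2^{k+1}n_r+n_{r^+})$. Summing over $i$ and $k$ gives at most $4\sum_{j=r}^{r^+}n_j$ for stage $r$. ∎

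**Lemma B.4.** *In the corrupted stochastic regime, the expected regret against $a^\star$ on trusted and settled contexts, over the stages with $N_r\ge4C/\Delta$, is $\lesssim\varepsilon N_0+\varepsilon\mathcal N$.*

*Proof.* Every block average $f_j$ used in such a stage is within $\Delta/4$ of $\ell$. Suppose that an estimate with error $e$ separates $x$ and selects an arm $a\ne a^\star(x)$, whose gap is $\Delta_a\ge\Delta$. Then $100\varepsilon\le2e-\Delta_a/2$. Hence $e>\varepsilon$ and $\Delta_a\le4e$.

On any initial segment of block $i$, the sum of the loss differences at $x$ is thus at most
$$N_i\Delta_a+2C\le6N_i\,e\,\mathbf 1\{e>\varepsilon\}.$$
By Lemma A.2, the right side has expectation at most $6N_i\varepsilon\delta_r$ for the estimate used on trusted contexts. For the estimate used on settled contexts, the bound is $6N_i\varepsilon4^{-k_i(x)}$, since $4K(16K)^{-k}\le4^{-k}$ for $k\ge1$. The first terms sum to $O(\varepsilon N_0)$, and Lemma B.3 bounds the sum of the second terms. ∎

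### B.4 Survival of an attempt

Call a round $t$ *calm* for $\varepsilon$ if $\sum_{j=t}^{t'}\gamma_j\le\varepsilon(t'-t+1)$ for all $t'\ge t$.

At most $C/\varepsilon$ rounds are not calm. To see this, take the first such round and an interval that violates its inequality, then repeat after that interval. The resulting intervals are disjoint and cover all the rounds that are not calm. Their total length is at most $C/\varepsilon$.

**Lemma B.5.** *Suppose that $\varepsilon\le\Delta/106$ and $h\ge C/\varepsilon$, and that the attempt starts in a calm round. Then it reaches the horizon with probability at least $1/2$.*

*Proof.* Block $j$ ends within $2N_j$ rounds of the launch, so $|f_j^t-(t/N_j)\ell|\le2\varepsilon$. Consequently, an estimate or average of estimates with error at most $\varepsilon$ at $x$ separates $x$ and selects $a^\star(x)$. We bound the probability of each stopping rule.

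*Rule (S1).* This rule cannot apply at $r=0$. For $r\ge1$, Lemma A.2 gives $\mathbb E\mathcal D(\bar S_r\setminus G_r)\le2\delta_{r^-}$. By Markov's inequality, the total probability is at most $\sum_{j\ge0}2\cdot4^{1.1j+1}e^{-3j-9}<0.01$.

*Rule (S2).* A context outside $\bar S_r$ is unsettled with probability at most $4^{-k_i(x)}$. Lemma B.3 and Markov's inequality bound the probability by $0.1$.

*Rule (S3).* On $G_r$ we have $W_t\le e_r+e_{r+1}+4\varepsilon$ for all $t$. Hence $(W_t-6\varepsilon)_+\le(e_r-\varepsilon)_++(e_{r+1}-\varepsilon)_+$. The total probability is at most $\sum_r2^{r+1}\delta_r<0.01$.

*Rules (S4) and (S5).* Call a long stage $r$ *calibrated* if, for all $a$ and $j$,
$$|\mathbb E_X[g_j(X)(\hat f_r-f_r)(X,a)]|\le\frac{\varepsilon}{2\sqrt m}.$$
By Lemma A.2(c), this fails with probability at most $4Kd\,e^{-s_r/(8d)}\le r^{-2}$. These probabilities sum to less than $0.01$.

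By (6), $C\le\varepsilon h\le\varepsilon2^{-r/2}N_r$. This implies $C/N_r\le\varepsilon/(2\sqrt m)$ and $C\le\beta\varepsilon N_i/\sqrt m$. In a calibrated stage, therefore,
$$|v_{t,a,j}|\le\gamma_t+\frac C{N_r}+\frac\varepsilon{2\sqrt m}\le\gamma_t+\frac\varepsilon{\sqrt m},$$
and Lemma A.3(b) applies to every block.

In calibrated stages, (S4) has total probability at most $\sum_{r\ge I}2Km\cdot r\cdot2^{1-r/10}<0.01$. The expected sum of the rates in these stages is at most $180K\nu\log(2d)L$, so (S5) adds at most $0.09$. All these probabilities sum to less than $1/2$. ∎

### B.5 Proof of Theorem 4.1

For (i), set $M=T$. For (ii), we may assume $T>4C/\Delta$, since otherwise (i) already gives the claim. Then $\pi_T^\star=a^\star$, and we set $M=4C/\Delta$.

In both cases, Lemmas B.1, B.2 and B.4 show that the expected regret of $\mathrm{Attempt}(\varepsilon,h)$, including its costs, is
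$$\lesssim\Phi(\varepsilon)+\rho(N_0)\Big(\frac{\max\{h,M\}}{N_0}\Big)^{1/3}.$$

We sum this bound over $\varepsilon\in\mathcal E_h$. The first terms sum to $O(\Phi(\min\mathcal E_h))=O(\rho(h))$. For the second terms, $\rho(N_0)\le\rho(h)\sqrt{N_0/h}$, and the values $N_0(\varepsilon)\le h$ grow geometrically. The whole sum is therefore $O(\rho(h)\max\{1,M/h\}^{1/3})$.

Let $H\le T$ be the last value of $h$ that the algorithm reaches. By Lemma A.1, the background learner has regret $O(\mathbb E\rho(H))$. Hence
$$R_T\lesssim\mathbb E\Big[\rho(H)+\sum_{h\le H}\frac{\rho(h)}h\max\{1,M/h\}^{1/3}\Big]\lesssim\mathbb E\rho(H)+\rho(M).\tag{9}$$
This proves (i).

For (ii), choose a dyadic $\varepsilon\in(\Delta/212,\Delta/106]$. Let $h_0$ be the least integer with $h_0\ge C/\varepsilon$ and $\varepsilon\in\mathcal E_{h_0}$. By (5),
$$\rho(h_0)\lesssim\Phi(\Delta)+\rho(C/\Delta).$$

Let $h\ge2h_0$. The launch decisions numbered $h+1,\dots,2h$ occur in distinct rounds, and at most $h_0\le h/2$ rounds are not calm. By Lemma B.5, each of these decisions that occurs in a calm round has conditional probability at least $2/h$ of launching an attempt that reaches the horizon. Thus
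$$\mathbb P(H>2h\mid H>h)\le(1-2/h)^{h/2}\le e^{-1}.$$
Since $\rho(2h)\le2^{2/3}\rho(h)$ and $2^{2/3}<e$, we get $\mathbb E\rho(H)\lesssim\rho(h_0)$. Substituting into (9) gives $R_T\lesssim\Phi(\Delta)+\rho(C/\Delta)$, which is (ii). ∎

## C Proof of the lower bound

Notation introduced in this appendix is local to it.

### C.1 A detection problem

Let $\mathcal Z$ be a finite set of unit vectors. A test adaptively queries $z_1,\dots,z_n\in\mathcal Z$ and receives $y_t\in\{\pm1\}$. The conditional mean of $y_t$ is $0$ under $\mathbb P_0$. It is $\delta\langle z_t,v\rangle$ under $\mathbb P_v$, for $v\in\mathcal Z$.

**Lemma C.1.** *There is a universal $c_1>0$ with the following property. For every sufficiently large prime $q$ and $m=q^3$, there is such a set $\mathcal Z\subset\mathbb R^m$, with pairwise inner products in $[0,1/4]$, for which every randomized test with $\delta\le1/2$ and $n\le c_1m\log m/\delta^2$ satisfies*
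$$\min_{v\in\mathcal Z}\mathbb P_v(\text{reject})\le\mathbb P_0(\text{reject})+\tfrac12 .$$

*Proof.* **Construction.** Let $\mathcal S$ be the set of powers of two in $[q^{0.9},q]$, so $|\mathcal S|\asymp\log q$. Choose disjoint sets $\Theta_s\subset\mathbb F_q$, for $s\in\mathcal S$, each of size $\theta=\lfloor q/\log q\rfloor$. For $a,b,b'\in\mathbb F_q$ and $a'\in\Theta_s$, form the segment
$$\{(x,\,ax+b,\,a'x+b'):x\in a+\{1,\dots,s\}\}\subset\mathbb F_q^3 .$$
Let $\mathcal Z_s$ be the set of normalized indicator vectors of these $m\theta$ segments, and let $\mathcal Z=\bigcup_s\mathcal Z_s$. Write $|z|$ for the size of the segment $z$.

Distinct segments lie on distinct lines. They share at most one point, so their inner product is at most $q^{-0.9}$. Each point of $\mathbb F_q^3$ lies on exactly $s\theta$ segments of $\mathcal Z_s$.

Write $v\sim z$ if $v\ne z$ and the two segments meet. Fix a scale $s$, let $v$ be uniform on $\mathcal Z_s$, and write $\mathrm E_v$ for the average over $v$. Define
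$$\mu_z=\frac\delta{\sqrt{s|z|}},\qquad p_z=\frac{s|z|}m\ge q^{-1.2}.$$
If $v\sim z$, a query at $z$ has mean $\mu_z$ under $\mathbb P_v$. Moreover, $\mathrm E_v\mathbf 1\{v\sim z\}\le p_z$ and $p_z\mu_z^2=\delta^2/m$.

For $z'\ne z$, at most $2q^2$ segments $v\in\mathcal Z_s$ satisfy both $v\sim z$ and $v\sim z'$. Indeed, at most $q^2$ meet $z$ and $z'$ in two distinct points, and at most $s\theta\le q^2$ pass through their common point. Including the case $v=z'$, we obtain
$$\mathrm E_v\langle z',v\rangle\lesssim q^{-2},\qquad p_z^{-1}\mathrm E_v[\mathbf 1\{v\sim z\}\langle z',v\rangle]\lesssim q^{-1.7}\log q\quad(z'\ne z).\tag{10}$$

**Choosing the scale.** Let $n_z(t)$ count the queries at $z$ up to time $t$, and let $S_z(t)$ be the sum of their answers. Call $z$ *hot* from the first time that $\max\{n_z(t),S_z(t)^2\}\ge\mu_z^{-2}$.

Put $M_z=\max_t\max\{n_z(t),S_z(t)^2\}$. Doob's inequality gives $\mathbb E_0\sum_zM_z\le5n$. The threshold $\mu_z^{-2}$ doubles from one scale to the next, so
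$$\sum_{s\in\mathcal S}\mu_z^{-2}\mathbf 1\{z\text{ becomes hot at scale }s\}\le2M_z .$$
Hence some scale $s$, which we now fix, satisfies
$$\mathbb E_0\sum_zp_z\mathbf 1\{z\text{ becomes hot}\}\le\frac{10n\delta^2}{m|\mathcal S|}\lesssim c_1.\tag{11}$$

**Stopped likelihood ratios.** Let $\mathsf L_v(t)=\prod_{j\le t}(1+\delta\langle z_j,v\rangle y_j)$ and $W=q^{0.1}$. Let $T_v$ be the first time at which $\mathsf L_v\ge W$ or some $z\sim v$ is hot. Write $\mathsf L_v^*(t)=\mathsf L_v(t\wedge T_v)$, so that $\mathsf L_v^*\le2W$.

For $v\sim z$, let $\mathsf L_v^{*,z}$ be the same stopped product without the factors from queries at $z$. The logarithm of the omitted part is at most $\mu_z|S_z|+\mu_z^2n_z\le3$ in absolute value. Therefore
$$e^{-3}\le\mathsf L_v^*/\mathsf L_v^{*,z}\le e^3.\tag{12}$$

Under $\mathbb P_0$, the processes
$$A(t)=\mathrm E_v\mathsf L_v^*(t),\qquad A_z(t)=p_z^{-1}\mathrm E_v[\mathbf 1\{v\sim z\}\mathsf L_v^{*,z}(t)]$$
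are martingales, with $A(0)=1$ and $A_z(0)\le1$. By (10) and (12), their increments are $O(\delta q^{-1.6}\log q)$. For each of them, the sum of the squared increment bounds is $O(q^{-0.2}\log^3q)$.

Let $\mathcal G$ be the event that $A(n)\ge0.99$ and $A_z(t)\le2$ for all $z$ and $t$. There are at most $q^4+1$ martingales. The maximal Azuma inequality and a union bound give $\mathbb P_0(\mathcal G^c)\le1/W$ for large $q$. On $\mathcal G$, (12) yields
$$\mathrm E_v[\mathbf 1\{v\sim z\}\mathsf L_v^*(t)]\le2e^3p_z\qquad\text{for all }z,t.\tag{13}$$

**Little mass is stopped.** On $\mathcal G$, the part of $A(n)$ coming from those $v$ stopped by a hot segment is at most $2e^3\sum_zp_z\mathbf 1\{z\text{ becomes hot}\}$. By (11), this has expectation $O(c_1)$.

For the remaining stopped $v$, we use the chain rule for relative entropy. A sign with mean $\mu$ has relative entropy at most $\mu^2$ from a fair sign, so
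$$\mathbb E_0\mathrm E_v[\mathsf L_v^*(n)\log\mathsf L_v^*(n)]\le\sum_{t\le n}\mathbb E_0\mathrm E_v\big[\mathsf L_v^*(t-1)\,\delta^2\langle z_t,v\rangle^2\big].$$
On $\mathcal G$, the inner average is at most $2e^3\delta^2/m+2W\delta^2/(m\theta)\lesssim\delta^2/m$, by (13). Outside $\mathcal G$ it is $O(W\delta^2/m)$. The sum is therefore $O(n\delta^2/m)=O(c_1\log q)$. Since $y\log y\ge-1$,
$$\mathbb E_0\mathrm E_v\big[\mathsf L_v^*(n)\mathbf 1\{\mathsf L_v^*(n)\ge W\}\big]\lesssim c_1+1/\log q .$$

Finally, $\mathrm E_v\mathsf L_v(n)$ is at least $A(n)$ minus these two stopped parts. The total variation distance between $\mathbb P_0$ and the mixture $\mathrm E_v\mathbb P_v$ is thus
$$\mathbb E_0\big(1-\mathrm E_v\mathsf L_v(n)\big)_+\le0.01+1/W+O(c_1+1/\log q).$$
This is at most $1/2$ when $c_1$ is small and $q$ is large. ∎

### C.2 Proof of Theorem 4.2

Let $\delta=4\Delta$. If $d$ exceeds a universal constant, Bertrand's postulate gives a large prime $q$ with $d/16\le q^3\le d-1$, and we take $\mathcal Z$ from Lemma C.1. Otherwise we take $\mathcal Z=\{1\}$ and use Pinsker's inequality. In both cases, there is a universal $c_2>0$ such that no test with at most
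$$n=\lfloor c_2d\log(2d)/\Delta^2\rfloor$$
queries has advantage above $1/2$ against every $v$.

**The instance.** Use the contexts $x_z=(1,z)$ for $z\in\mathcal Z$. Their span has dimension at most $d$. Identify it with a subspace of $\mathbb R^d$, and add a basis of a complementary subspace as further contexts. Let $\mathcal D$ be uniform, with mass $\mu$ on each context.

In the stochastic instance, arm 1 has loss $-\Delta$ at every context and all other arms have loss $0$. Feedback consists of independent signs with these means. Write $\mathbb E_0$ for expectation in this instance.

**The alternatives.** Consider the periods $(t,2t]$ with $t=2^j\lceil T^{(1+\alpha)/2}\rceil$ and $2t\le T$. There are at least $\frac{1-\alpha}2\log_2T-2$ of them. Fix one period, an arm $a\ne1$ and a vector $v\in\mathcal Z$.

The alternative environment agrees with the stochastic instance until round $t$. During the period, the loss of arm $a$ at $x_z$ becomes $-4\Delta\langle z,v\rangle$, and nothing else changes. After round $2t$, all losses are zero. These losses are linear and bounded.

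Let $\psi_v$ be the average, over the period, of the conditional probability that the learner plays $a$ if the context is $x_v$. At every context other than $x_v$, arm 1 is optimal in every round, so the regret there is nonnegative. At $x_v$, arm $a$ has total loss $-4\Delta t$, while the learner's total is at least $-2\Delta t-3\Delta t\psi_v$. The regret in the alternative is therefore at least
$$\mu\Delta t\,(2-3\mathbb E\psi_v).$$
The adversarial guarantee forces $\mathbb E\psi_v\ge2/3-o(1)$, uniformly over the periods.

The same guarantee applies to the stochastic instance, where $R_T\ge\mu\Delta t\sum_v\mathbb E_0\psi_v$. Hence $\psi=\max_v\psi_v$ satisfies $\mathbb E_0\psi=o(1)$.

**Reduction to detection.** Let $\tau$ count the observations of arm $a$ at the contexts $x_z$ during the period. A test can simulate the learner, answering these observations with its own queries, negated. All other feedback has the same law in both environments, so the test can generate it. The test rejects if more than $n$ queries are needed, and otherwise rejects with probability $\psi$.

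Under every alternative, this test rejects with probability at least $2/3-o(1)$. Under the null, it rejects with probability at most $o(1)+\mathbb E_0\tau/(n+1)$. Its advantage is at most $1/2$, so
$$\mathbb E_0\tau\ge(1/6-o(1))(n+1).$$
Multiplying by $c$ and summing over the periods and the $K-1$ arms proves the theorem. ∎

## D Technical tools

**Lemma D.1 (Design with few uncovered contexts).** *For every $\eta\in(0,1]$, there are $S,\omega,\varphi$ with the properties stated in Section 3.1.*

*Proof.* Let $\chi(s)=\min\{1,(s/d-1)_+\}$ and $F(s)=\frac d\eta\int_0^s\chi(y)\,dy/y$. For $\lambda>0$, the function
$$H\mapsto\mathbb E_XF(X^\top HX)+\lambda\operatorname{tr}H-\log\det H$$
is coercive on the positive definite matrices, so it has a minimizer $H$. Put $s(x)=x^\top Hx$, $\omega=\chi\circ s$ and $S=\{s\le2d\}$. Stationarity gives
$$H^{-1}=\frac d\eta\,\mathbb E_X\Big[\frac{\omega(X)}{s(X)}XX^\top\Big]+\lambda\,\mathrm{Id},\tag{14}$$
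where terms with $\omega=0$ are zero. Multiplying by $H$ and taking traces yields $\mathbb E_X\omega\le\eta$. Since $\omega=1$ outside $S$, we also get $\mathcal D(S^c)\le\eta$.

Set $\varphi(x,y)=d\,x^\top Hy/s(y)$ when $\omega(y)>0$, and $\varphi(x,y)=0$ otherwise. If $\omega(y)>0$, then $s(y)\ge d$. So for $x\in S$, Cauchy–Schwarz gives $|\varphi(x,y)|\le\sqrt2\,d$, and (14) gives
$$\mathbb E_X[\omega\varphi(x,X)^2]\le\eta\,x^\top Hx\le2d\eta,\qquad\mathbb E_X[\omega\varphi(x,X)X]=\eta(x-\lambda Hx).$$
By (14), $\lambda H\preceq\mathrm{Id}$, so $\|\lambda Hx\|_2^2\le2d\lambda$.

Let $\lambda\downarrow0$ along a subsequence on which $S$ is constant and both $\omega$ and $\varphi|_{S\times\mathcal X}$ converge. This is possible because $\mathcal X$ is finite. The limit satisfies (1). It is linear in $x$, because the restrictions of linear functions to $S$ form a closed subspace. ∎

The last lemma applies the determinant argument for volumetric spanners (Bhaskara et al., 2023) to weighted averages of contexts.

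**Lemma D.2 (Probes).** *For every $S\subseteq\mathcal X$ and $\eta\in(0,1]$, there are $g_1,\dots,g_m$ with the properties stated in Section 3.1.*

*Proof.* Let $\mathcal K$ be the compact set of vectors $\mathbb E_X[g(X)X]$, where $g$ vanishes outside $S$, $|g|\le1/\eta$ and $\mathbb E_X|g|\le1$. The claim is trivial if $\mathcal K=\{0\}$. Otherwise, work in the span of $\mathcal K$ and choose $b_1,\dots,b_m\in\mathcal K$ to maximize $\det G$, where $G=\sum_jb_jb_j^\top$. Let $g_j$ be a function that generates $b_j$.

Since $m=2d$, some $j$ has $b_j^\top G^{-1}b_j\le1/2$. Replacing $b_j$ by any $b\in\mathcal K$ multiplies the determinant by
$$(1+b^\top G^{-1}b)(1-b_j^\top G^{-1}b_j)+(b^\top G^{-1}b_j)^2 .$$
This factor is at most one, so $b^\top G^{-1}b\le1$. By Cauchy–Schwarz, every admissible $g$ and every linear $w$ satisfy
$$(\mathbb E_X[gw])^2\le\sum_j(\mathbb E_X[g_jw])^2.$$
Taking $g=\mathbf 1_U\operatorname{sign}(w)/(\mathcal D(U)+\eta)$ gives (2). ∎
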